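# Pareto-Optimal Auctions for Moderate Wealth Effects in Substitutes Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clinching auctions combine truthfulness with Pareto-optimality when players have hard budgets and the feasible allocations form a polymatroid. We study soft budgets. A player who receives $x$ units of a divisible good and pays $p$ has utility $v\,g(x)-c(p)$. The value $v$ is private. The concave function $g$ and the smooth convex cost of money $c$ are public, and have positive, finite slopes.

Suppose that every marginal cost of money has elasticity at most $1/3$. We show that a truthful, individually rational, Pareto-optimal auction without subsidies then exists, for any number of players, in every packing polytope whose support function is submodular. The auction is unique up to ties. These *substitutes environments* include all polymatroids, and also the AdWords polytope with keyword-dependent quality factors. The condition is exact in the following sense: copies of any other packing polytope, together with single-slot keywords, can be assembled into a market where an arbitrarily small elasticity rules out such an auction.

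The bound $1/3$ cannot be replaced by any number above $1$. For a single good and linear values we prove two more results. If the costs of money are powers with a common exponent, there is a closed-form auction for any number of players. If players can borrow beyond their budgets at a common positive interest rate, then for every such rate there are three budgets for which no auction has these properties.

## 1 Introduction

The VCG mechanism assumes that a player's last dollar costs her as much as her first. This fails for a bidder who must raise capital, or for an advertiser who must take money away from other uses.

The best understood alternative is a hard budget. Dobzinski, Lavi and Nisan [7] adapted Ausubel's clinching auction [1] to sell identical units truthfully and Pareto-optimally under public budgets. Goel, Mirrokni and Paes Leme [10] extended this to all polymatroids, and asked which polyhedral environments admit such auctions. They also found that the theory stops early. It fails for a simple two-player polygon, and it does not cover sponsored search when quality factors depend on the keyword.

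A player with a hard budget is exactly quasi-linear until her money runs out. We consider players whose marginal cost of money rises gradually. This creates a circularity. What a player is willing to pay for one more unit depends on what she pays for her earlier units. Those payments depend on what her rivals are willing to pay, and hence on their payments. The circle has been closed for two players [3, 12]. With three players, a higher bid can make one rival poorer and thereby make another richer, and the effect can return to hurt the bidder. We know of no earlier existence theorem that covers heterogeneous wealth effects, any number of players and a divisible supply.

**Our Results and Techniques.** Call an auction *desirable* if it is truthful, individually rational and Pareto-optimal, and never pays the players. A cost of money $c$ has *elasticity at most $\eta$* if multiplying a positive payment by $\lambda\ge1$ multiplies $c'$ by at most $\lambda^\eta$. A packing polytope $P$ is a *substitutes environment* if $\mu\mapsto\max_{x\in P}\mu\cdot x$ is submodular. Informally, raising one player's value never raises another player's VCG allocation. A *market built from $P$* is a sum of rescaled copies of $P$ and single-slot keywords. Our main result is a dichotomy, for players satisfying the regularity assumptions of Section 2.

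> **Main Theorem** (Theorems 3.4 and 5.1). *Let $P$ be a packing polytope.*
>
> *(a) If $P$ is a substitutes environment and all elasticities are at most $1/3$, then $P$ has a desirable auction, and so does every market built from $P$. The auction is unique up to ties.*
>
> *(b) Otherwise, for every $\eta>0$, there is a market built from $P$, with players of elasticity at most $\eta$, that has no desirable auction. All but one of these players are quasi-linear.*

The constant $1/3$ does not depend on the polytope, the number of players or the range of values. Each player may have her own cost of money and her own decreasing marginal values. Hard budgets have no finite elasticity, so (a) does not contain the theorem of [10].

The auction maximizes welfare with respect to shaded bids. The shading reflects the player's payments, and is defined by a fixed point. The central step is to find bounds on how one player's report can affect another player's shading that reproduce themselves under the fixed-point map. The substitutes condition makes these bounds independent of the dimension. They make the allocation monotone, and they make the map a contraction.

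For one divisible good, linear values and costs proportional to $p^d$, we give an explicit auction for every common exponent $d>1$ (Theorem 4.2). Each player is assigned a random step in the plane. Her share of the good is the probability that her step is longer than the sum of all the other steps.

**Applications to Sponsored Search.** The auction of [10] requires an advertiser to have the same quality factor on all keywords. With arbitrary public quality factors the AdWords polytope is a sum of differently scaled polymatroids, which is a substitutes environment. For elasticity at most $1/3$, we therefore obtain a desirable auction with many keywords, many slots and keyword-dependent quality factors (Corollary 4.1).

**Other Related Work.** The closest work is by Baisa [3], who constructs an efficient dominant-strategy multi-unit auction for two bidders with one-dimensional types and positive wealth effects. He needs no bound on these effects. The idea of defining bids by a fixed point, so that they account for payments on earlier units, comes from his paper. Goel, Mirrokni and Paes Leme [12] give a desirable auction for two players who can borrow at a common interest rate. In [11] they treat polymatroids with general limits on the ability to pay, where utilities are still quasi-linear on the admissible outcomes. Clinching with hard budgets is also developed in [5, 9]. Unit-demand bidders admit a general theory of wealth effects [6, 15]. Convex costs of money have been studied for revenue maximization in [13].

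**Impossibility results.** With multi-dimensional private information, desirable auctions generally fail to exist under budgets or wealth effects [3, 8, 10]. For this reason only one parameter is private here. The 2016 working version of [3] also states an impossibility for more than two bidders with one-dimensional types, in a model with unrestricted positive wealth effects.

Our negative results concern specific classes. Theorem 5.2 shows that part (a) fails for every elasticity bound above $1$. We do not determine the best constant in $[1/3,1]$. Theorem 5.3 shows that the two-player result of [12] does not extend to three players, whatever the positive interest rate.

## 2 Auctions with Soft Budgets

There are $n\ge2$ players. The *environment* is a packing polytope $P\subseteq\mathbb R^n_+$, that is, a bounded, downward-closed polyhedron. Let $\bar x_i=\max_{x\in P}x_i>0$. Player $i$ has a private value $v_i>0$ and utility
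$$u_i=v_i\,g_i(x_i)-c_i(p_i),$$
where $g_i$ and $c_i$ are public. Except in Sections 4.2 and 5.3, players are *regular*:

- $g_i:[0,\bar x_i]\to\mathbb R_+$ is concave, $g_i(0)=0$, and its slopes lie in $[1/\Lambda,\Lambda]$ for some $\Lambda\geq1$. We write $g_i'$ for the right derivative.
- $c_i:\mathbb R\to\mathbb R$ is convex and continuously differentiable, with $c_i(0)=0$ and $c_i'>0$. We scale $u_i$ so that $c_i'(0)=1$.

The player has *elasticity at most $\eta$* if $c_i'(\lambda p)\le\lambda^\eta c_i'(p)$ for all $p>0$ and $\lambda\ge1$.

An auction maps each profile $v$ to an allocation $x(v)\in P$ and payments $p(v)$. It is *desirable* if it has the following properties.

- *Individual rationality and no subsidies:* $u_i\ge0$ and $p_i\ge0$.
- *Truthfulness:* reporting $v_i$ is a dominant strategy.
- *Pareto-optimality:* no $(x',p')\in P\times\mathbb R^n$ weakly increases all utilities and the revenue, with one increase strict.

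Given payments $p$, let $\mu_i=v_i/c_i'(p_i)$ be the *effective value* of player $i$.

**Lemma 2.1.** *An outcome $(x,p)$ is Pareto-optimal iff $x$ maximizes $\sum_k\mu_kg_k(\cdot)$ over $P$.*

**Proof.** For another outcome $(x',p')$, put $\Delta_k=g_k(x_k')-g_k(x_k)$. Convexity of the costs gives
$$\sum_k\frac{u'_k-u_k}{c_k'(p_k)}+\sum_k(p_k'-p_k)\le\sum_k\mu_k\Delta_k .$$
So a maximizer is Pareto-optimal.

Conversely, suppose $\sum_k\mu_k\Delta_k>0$ for some $x'$. For small $t>0$, allocate $(1-t)x+tx'$ and choose payments with $c_k(p_k(t))=c_k(p_k)+tv_k\Delta_k$. No player loses, by concavity of $g_k$. The revenue has derivative $\sum_k\mu_k\Delta_k>0$ at $t=0$. ∎

### 2.1 Residual prices and tariffs

A *bid curve* for player $k$ is a non-increasing, right-continuous function $b_k$ on $[0,\bar x_k)$ that lies between two positive constants. The *bid welfare* of $x$ is $\sum_k\int_0^{x_k}b_k$. Let
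$$W_i(y)=\max\Big\{\sum_{k\ne i}\int_0^{x_k}b_k\ :\ x\in P,\ x_i=y\Big\}.$$
This function is continuous, concave and non-increasing. The *residual price* $r_i(y)$, for $y\in[0,\bar x_i)$, is minus its right derivative. It is non-negative, non-decreasing and right-continuous.

If $x$ maximizes bid welfare, then $x_i$ maximizes $\int_0^y(b_i-r_i)$ over $y$. Hence
$$b_i(y)\ge r_i(y)\ \text{ for }y<x_i,\qquad b_i(y)\le r_i(y)\ \text{ for }y\ge x_i. \tag{1}$$

Now take a desirable auction, and fix $i$ and $v_{-i}$. By Myerson's characterization [16], $x_i$ is non-decreasing in $v_i$ and $u_i(v_i)=\int_0^{v_i}g_i(x_i(t))\,dt$. There is no constant term, because $0\le u_i\le v_ig_i(\bar x_i)$. Define the *threshold* $\tau(y)=\inf\{v_i:x_i(v_i)>y\}$, and define the *tariff* $T$ by
$$c_i(T(y))=\int_0^y\tau(z)g_i'(z)\,dz .$$
Myerson's formula says that $p_i=T(x_i)$. Wherever $\tau$ is finite, $T$ is the integral of the *marginal price*
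$$q(y)=\tau(y)\,g_i'(y)/c_i'(T(y)).$$

Let $r_i^v$ be the residual price for the bid curves $\mu_kg_k'$, where $\mu$ is the vector of effective values in the auction's outcome at $v$.

**Lemma 2.2.** *Fix a desirable auction, $v_{-i}$, a report $w$ and a quantity $y<x_i(w)$. If $\underline r\le r_i^v(y)\le\bar r$ for all $v_i\le w$, then $\underline r\le q(y)\le\bar r$.*

**Proof.** Note that $\tau(y)\le w$. If $v_i<\tau(y)$, then $x_i\le y$ and $p_i\le T(y)$. Lemma 2.1 and (1) give
$$v_ig_i'(y)/c_i'(T(y))\le\mu_ig_i'(y)\le\bar r .$$
Letting $v_i\uparrow\tau(y)$ proves the upper bound, which is trivial if $\tau(y)=0$. If $v_i\le w$ and $x_i>y$, the same argument gives $v_ig_i'(y)/c_i'(T(y))\ge\underline r$. The infimum of these reports is $\tau(y)$. ∎

### 2.2 Substitutes environments

Let $h(\mu)=\max_{x\in P}\mu\cdot x$. We write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum.

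**Definition 2.3.** *$P$ is a substitutes environment if $h(\mu\vee\nu)+h(\mu\wedge\nu)\le h(\mu)+h(\nu)$ for all $\mu,\nu\in\mathbb R^n_+$.*

This is the supply-side form of the usual description of substitutes by a submodular indirect utility [2].

A *copy* of $P$ is obtained by multiplying each coordinate by a positive constant and assigning it to a player. A player who is assigned several coordinates receives their sum. A *single-slot keyword* is a divisible item that gives $a_i$ clicks per unit to player $i$. A *market built from $P$* is a finite Minkowski sum of copies of $P$ and single-slot keywords. It is again a packing polytope.

**Fact 2.4.** *Polymatroids and two-player packing polytopes are substitutes environments. Copies and Minkowski sums of substitutes environments are substitutes environments.*

**Proof.** For a polymatroid with rank function $f$, we have $h(\mu)=\int_0^\infty f(\{i:\mu_i>t\})\,dt$ [14]. The integrand is submodular in $\mu$.

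In the plane, incomparable vectors $\mu,\nu\geq 0$ are linearly independent. Both $\mu\vee\nu$ and $\mu\wedge\nu$ are non-negative combinations of them, and these two vectors sum to $\mu+\nu$. Sublinearity of $h$ gives the inequality.

Taking a copy composes $h$ with a map that preserves $\vee$ and $\wedge$. Taking a Minkowski sum adds support functions. ∎

A single-slot keyword is a copy of a simplex. So every market built from a substitutes environment is itself one.

We use Definition 2.3 only through the next lemma. Its proof is a lattice argument in the style of Topkis [17].

**Lemma 2.5.** *In a substitutes environment, if $b_k\le\lambda\hat b_k$ for all $k\ne i$, then $r_i\le\lambda\hat r_i$.*

**Proof.** Residual prices scale with the bids, so assume $\lambda=1$. For $t\ge0$ let
$$V(t)=\max_y\,\{ty+W_i(y)\}=W_i(0)+\int_0^{\bar x_i}(t-r_i(y))^+dy. \tag{2}$$
Put $S_k(\nu)=\int_0^{\bar x_k}(b_k-\nu)^+$, and let $J$ be an interval $[0,\bar\nu]$ containing all the bids. Then $\int_0^{x_k}b_k=\min_{\nu\in J}\{\nu x_k+S_k(\nu)\}$. By the minimax theorem,
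$$V(t)=\min_{\nu\in J^{n-1}}\Big\{h(t,\nu)+\sum_{k\ne i}S_k(\nu_k)\Big\},$$
where $t$ occupies coordinate $i$. Define $\hat V$ and $\hat S_k$ in the same way.

Let $t\le t'$. Suppose that $\nu$ attains $V(t')$ and $\hat\nu$ attains $\hat V(t)$. Since $\hat S_k-S_k$ is non-increasing,
$$\hat S_k(\nu_k\vee\hat\nu_k)+S_k(\nu_k\wedge\hat\nu_k)\le S_k(\nu_k)+\hat S_k(\hat\nu_k).$$
Use $\nu\vee\hat\nu$ to bound $\hat V(t')$ and $\nu\wedge\hat\nu$ to bound $V(t)$. Submodularity of $h$ then gives $\hat V(t')-\hat V(t)\le V(t')-V(t)$.

Taking right derivatives in (2), we find that $\{y:\hat r_i(y)\le t\}$ has measure at most that of $\{y:r_i(y)\le t\}$, for every $t\ge0$. Both functions are non-decreasing and right-continuous, so $r_i\le\hat r_i$. ∎

We record two consequences. First, any two profiles of bid curves are within a constant factor of each other. So whether $r_i(y)=0$ does not depend on the bids. We call such quantities $y$ *free* for player $i$.

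Second, $W_i$ is piecewise linear when all bids equal $1$. Comparing with these bids, we get a constant $R\ge1$, depending only on $P$, such that
$$r_i(y)\le R\max_{k\ne i}b_k(0). \tag{3}$$

## 3 Fixed-Point Auction for Substitutes Environments

In this section $P$ is a substitutes environment and all elasticities are at most $1/3$. We work with $s_i=\log v_i$, and set
$$m(s_{-i})=\max\{0,\max_{j\ne i}s_j\},\qquad K=R\Lambda,\qquad C=\max_i\log c_i'(K\bar x_i).$$

**Shaded bids.** The unknown in our construction is the logarithm of each player's marginal cost of money after she has bought $y$ units.

**Definition 3.1.** *A shading is a tuple of functions $\ell_i(y,s_{-i})$ on $[0,\bar x_i]\times\mathbb R^{n-1}$, continuous and non-decreasing in $y$, with $0\le\ell_i\le C+m(s_{-i})/3$. It is stable if raising any one coordinate $s_j$ by $\delta\ge0$ changes each $\ell_i$, $i\neq j$, by an amount in $[-\delta/4,\delta/2]$.*

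At each profile $s$, a shading defines the bid curves
$$b_k(y;s)=e^{s_k-\ell_k(y,s_{-k})}g_k'(y).$$
Let $r_i(y;s)$ be their residual prices. By (3), $r_i(y;s)\le Ke^{m(s_{-i})}$. Note that $r_i$ depends on player $i$'s own report, through the shading of her rivals.

Suppose that $\ell$ is stable and $y$ is not free. Changing $s_i$ by $\Delta\in\mathbb R$ changes every $\log b_k$, $k\ne i$, by an amount between $-\Delta/2$ and $\Delta/4$. By Lemma 2.5,
$$\log r_i(y;s_i+\Delta,s_{-i})-\log r_i(y;s)=\theta\Delta\quad\text{for some }\theta\in[-\tfrac12,\tfrac14]. \tag{4}$$
So $\log b_i(y;s)-\log r_i(y;s)$ is continuous in $s_i$, and increases with slope at least $3/4$. Let $\sigma_i(y,s_{-i})$ be its unique zero. Let $q_i(y,s_{-i})$ be the common value of $b_i$ and $r_i$ there. For free $y$, put $\sigma_i=-\infty$ and $q_i=0$.

In both cases $b_i(y;s)-r_i(y;s)$ has the sign of $s_i-\sigma_i(y,s_{-i})$, and
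$$q_i=e^{\sigma_i-\ell_i}g_i'(y)\le Ke^{m(s_{-i})}. \tag{5}$$
Since $b_i-r_i$ is non-increasing in $y$, the function $\sigma_i$ is non-decreasing in $y$. In particular $q_i$ is measurable in $y$. Define
$$T_i(y,s_{-i})=\int_0^yq_i(z,s_{-i})\,dz,\qquad \Phi(\ell)_i=\log c_i'(T_i).$$
We have $T_i\le K\bar x_ie^{m(s_{-i})}$, so the elasticity bound shows that $\Phi(\ell)$ is a shading. The next lemma is the source of the constant $1/3$.

**Lemma 3.2.** *If $\ell$ is stable, then so is $\Phi(\ell)$.*

**Proof.** Fix $i\neq j$ and a quantity $y$ that is not free for $i$. Raise $s_j$ by $\delta\ge0$. Let $Q$, $\Delta$ and $\beta$ be the resulting changes in $\log q_i$, $\sigma_i$ and $\ell_i$. Then $\beta\in[-\delta/4,\delta/2]$, and $\Delta=Q+\beta$ by (5).

We now compute $Q$ from the residual price, in two moves. First raise $s_j$, keeping $s_i$ at the old value of $\sigma_i$. This raises $\log b_j$ by exactly $\delta$. It changes each other $\log b_k$ by an amount in $[-\delta/2,\delta/4]$. By Lemma 2.5 it changes $\log r_i$ by some $\alpha\in[-\delta/2,\delta]$. Then move $s_i$ by $\Delta$ and apply (4). We get $Q=\alpha+\theta(Q+\beta)$, that is,
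$$(1-\theta)Q=\alpha+\theta\beta,\qquad\theta\in[-\tfrac12,\tfrac14]. \tag{6}$$

Since $\beta+\frac32\delta\in[0,2\delta]$, we have $\alpha+\theta(\beta+\frac32\delta)\le\delta+\frac12\delta$. By (6) this says $Q\le\frac32\delta$.

Since $\beta-\frac34\delta\in[-\delta,0]$, we have $\alpha+\theta(\beta-\frac34\delta)\ge-\frac12\delta-\frac14\delta$. This says $Q\ge-\frac34\delta$.

So every marginal price is multiplied by a factor in $[e^{-3\delta/4},e^{3\delta/2}]$, and hence so is $T_i$. As the elasticity is at most $1/3$, the change in $\log c_i'(T_i)$ lies in $[-\delta/4,\delta/2]$. ∎

**Contraction.** Put $C_1=1+C+\log(K\Lambda)$ and $\omega(s_{-i})=3C_1+m(s_{-i})$. The distance
$$\operatorname{dist}(\ell,\hat\ell)=\sup_{i,\,y,\,s_{-i}}\frac{|\ell_i-\hat\ell_i|}{\omega(s_{-i})}$$
is finite for any two shadings. The stable shadings form a complete metric space, which contains $\ell=0$.

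To obtain uniqueness as well as existence, we compare a stable shading with an arbitrary one. Let $\hat\ell$ be any shading, with bids $\hat b$ and residual prices $\hat r$. Call $\hat\sigma\in[-\infty,\infty)$ a *crossing point* for $(i,y,s_{-i})$ if
$$\hat b_i(y;s)\le\hat r_i(y;s)\ \text{ for }s_i<\hat\sigma,\qquad \hat b_i(y;s)\ge\hat r_i(y;s)\ \text{ for }s_i>\hat\sigma .$$

**Lemma 3.3.** *Let $\ell$ be stable, let $\hat\ell$ be any shading, and let $D=\operatorname{dist}(\ell,\hat\ell)$. Let $\hat\sigma$ be a crossing point for $(i,y,s_{-i})$, and put $\hat q=e^{\hat\sigma-\hat\ell_i(y,s_{-i})}g_i'(y)$. Then $\hat q$ and $q_i(y,s_{-i})$ are within a factor $\exp(\frac{19}{9}D\,\omega(s_{-i}))$ of each other.*

**Proof.** Write $m=m(s_{-i})$ and $\omega=\omega(s_{-i})$. If $y$ is free, then $\hat\sigma=-\infty$ and both prices are zero. Suppose that $y$ is not free.

As $s_i\to-\infty$, all the weights $\omega(s_{-k})$ stay bounded. By Lemma 2.5, $\hat b_i/\hat r_i$ stays within a constant factor of $b_i/r_i$, which tends to $0$. So $\hat\sigma$ is finite. Letting $s_i\uparrow\hat\sigma$ gives $\hat q\le Ke^m$. Therefore
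$$\hat\sigma=\log\hat q+\hat\ell_i-\log g_i'(y)<C_1+\tfrac43m .$$
For $s_i$ near $\hat\sigma$, it follows that $\omega(s_{-k})\le\frac43\omega$ for all $k$. Lemma 2.5 then gives $|\log\hat r_i-\log r_i|\le\frac43D\omega$.

Let $s_i$ tend to $\hat\sigma$ from each side. Since $r_i$ is continuous in $s_i$, we obtain
$$\log\hat q=\log r_i(y;\hat\sigma,s_{-i})+\alpha,\qquad|\alpha|\le\tfrac43D\omega .$$
Put $Q=\log(\hat q/q_i)$ and $\beta=\hat\ell_i-\ell_i$. Then $|\beta|\le D\omega$ and $\hat\sigma-\sigma_i=Q+\beta$. By (4), equation (6) holds again. Hence
$$|Q|\le\frac{4/3+|\theta|}{1-\theta}\,D\omega\le\frac{19}{9}D\omega. \qquad ∎$$

If $\hat\ell$ is stable too, we can apply the lemma to its thresholds $\hat\sigma_i$. Integrating over $y$ and using the elasticity bound gives
$$\operatorname{dist}(\Phi(\ell),\Phi(\hat\ell))\le\tfrac{19}{27}\operatorname{dist}(\ell,\hat\ell).$$
By Banach's theorem, $\Phi$ has a unique stable fixed point $\ell^*$. It depends only on public information. The iterates of $\Phi$ starting from $\ell=0$ converge to it geometrically, although we make no claim of polynomial running time.

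> **Fixed-Point Auction.** Given the reports $v$, let $s=\log v$.
> 1. Form the bid curves $b_k(\cdot\,;s)$ of the shading $\ell^*$.
> 2. Choose any $x\in P$ that maximizes bid welfare.
> 3. Charge player $i$ the amount $T_i(x_i,s_{-i})$.

**Theorem 3.4.** *In a substitutes environment with regular players of elasticity at most $1/3$, the Fixed-Point Auction is desirable. All desirable auctions have the same thresholds and tariffs. In particular they give the players the same utilities. For each $i$ and $v_{-i}$, they give the same $(x_i,p_i)$ for all but countably many $v_i$.*

**Proof.** *Truthfulness.* Fix $s_{-i}$. The tariff $T_i$ does not depend on $s_i$. At the fixed point, (5) reads $c_i'(T_i)\,q_i=e^{\sigma_i}g_i'$. So buying $y$ units under this tariff gives player $i$ the utility
$$\int_0^y g_i'(z)\big(e^{s_i}-e^{\sigma_i(z,s_{-i})}\big)\,dz .$$
The integrand has the sign of $b_i(z;s)-r_i(z;s)$. By (1), the quantity she receives by reporting truthfully maximizes this integral over all $y\in[0,\bar x_i]$. This proves truthfulness. Comparing with $y=0$ proves individual rationality, and clearly $T_i\ge0$.

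*Pareto-optimality.* We have $e^{\ell_k^*(x_k,s_{-k})}=c_k'(p_k)$, and $\ell_k^*$ is continuous in $y$. So bid welfare and $\sum_k\mu_kg_k$ have the same directional derivatives at $x$. Both functions are concave, so $x$ maximizes one iff it maximizes the other. Now apply Lemma 2.1.

*Uniqueness.* Take any desirable auction, with thresholds $\hat\tau_i$, tariffs $\hat T_i$ and marginal prices $\hat q_i$. Payments are non-negative, so $\mu_k\le v_k$. By (3), $r_i^v\le Ke^{m(s_{-i})}$ for every report $v_i$. Lemma 2.2 then gives $p_i\le K\bar x_ie^{m(s_{-i})}$. Hence $\mu_i\to\infty$ as $v_i\to\infty$, and (1) gives $x_i=\bar x_i$ for large $v_i$. It follows that all thresholds on $[0,\bar x_i)$ are finite, and that $\hat\ell_i=\log c_i'(\hat T_i)$ is a shading.

By Lemma 2.1 and the same comparison of directional derivatives, the auction always maximizes the bid welfare of $\hat\ell$. By (1), $\log\hat\tau_i(y)$ is a crossing point, and its associated price is $\hat q_i(y)$. Apply Lemma 3.3, integrate over $y$, and use the elasticity bound. This gives
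$$\operatorname{dist}(\ell^*,\hat\ell)\le\tfrac{19}{27}\operatorname{dist}(\ell^*,\hat\ell).$$
So $\hat\ell=\ell^*$. Lemma 3.3 with $D=0$ shows that the marginal prices agree. Hence so do the tariffs and the thresholds. The thresholds determine the monotone function $x_i(\cdot,v_{-i})$ except at its jumps. ∎

## 4 The AdWords Polytope and other applications

By Fact 2.4, Theorem 3.4 covers the following settings when elasticities are at most $1/3$.

- *Polymatroids.* These include the multi-unit, matching, spanning-tree and video-on-demand environments of [10]. Marginal values may decrease according to public curves $g_i$.
- *Two players.* Every packing polygon is covered. This includes $\{x\geq 0: 2x_1+x_2\le6,\ x_1+2x_2\le6\}$, which [10] uses for its impossibility theorem with hard budgets.

The theorem also applies to *logarithmic utility of money*. A player with wealth $B_i$ has $c_i(p)=-B_i\log(1-p/B_i)$. The local elasticity $pc_i''/c_i'=p/(B_i-p)$ is at most $1/3$ for $p\le B_i/4$. Suppose that values are restricted so that $v_ig_i(\bar x_i)\le c_i(B_i/4)$. This says that nobody would pay more than a quarter of her wealth for her largest feasible quantity.

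Continue $c_i$ linearly beyond $B_i/4$ and run the Fixed-Point Auction. By individual rationality, payments stay in the range where the two costs agree. The true cost is never below the modified one, so the auction is desirable for the true utilities.

### 4.1 Keyword-dependent quality factors

Keyword $k$ has slots with click-through rates $\alpha_1^k\ge\alpha_2^k\ge\cdots$. An interested advertiser $i$ receives $\gamma_i^k\alpha_j^k$ clicks from slot $j$, where the quality factor $\gamma_i^k>0$ is public. Assignments of advertisers to slots may be mixed across queries.

Without quality factors, the feasible click vectors of one keyword form a polymatroid [10, Section 4.1]. With quality factors they form a copy of that polymatroid. The whole environment is the Minkowski sum of these copies. Fact 2.4 and Theorem 3.4 give the following.

**Corollary 4.1.** *For regular advertisers of elasticity at most $1/3$, a desirable auction exists for any number of keywords and slots and any public quality factors $\gamma_i^k$. It is unique up to ties.*

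### 4.2 A closed form for power costs

Consider one unit of a divisible good, with $g_i(x)=x$ and $c_i(p)=(p^+)^d/B_i$. The exponent $d>1$ is common to all players, and the constants $B_i>0$ are arbitrary. The elasticity is $d-1$, which may be large.

Given the reports, put $a_i=(B_iv_i)^{1/(d-1)}$. Let $Z_1,\dots,Z_n$ be independent, rotation-invariant random vectors in the plane with $|Z_i|^2=a_iG_i$, where $G_i$ has the Gamma density $t^{d-1}e^{-t}/\Gamma(d)$. The planar density of $Z_i$ is
$$\varphi_i(z)=\frac{|z|^{2(d-1)}e^{-|z|^2/a_i}}{\pi\,\Gamma(d)\,a_i^d},$$
which is bounded and continuous. So $\sum_jZ_j$ has a continuous density. Let $F$ be $\pi$ times its value at the origin.

**Theorem 4.2.** *For one divisible unit, linear values and costs $(p^+)^d/B_i$ with $d>1$, the following deterministic auction is desirable:*
$$x_i=\Pr\Big[\,|Z_i|>\Big|\sum_{j\ne i}Z_j\Big|\,\Big],\qquad p_i=a_iF^{1/d}.$$

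**Proof.** We first show that $\sum_ix_i=1$, following Bernardi's proof of Rayleigh's theorem. For independent, rotation-invariant, non-zero planar vectors $X,Y,Z$, Lemma 2 of [4] states that
$$\Pr[|X|>|Y+Z|]+\Pr[|Y|>|X+Z|]+\Pr[|Z|>|X+Y|]=1 .$$
For a non-empty proper subset $S$ of the players, let $\psi(S)=\Pr[|\sum_{j\in S}Z_j|>|\sum_{j\notin S}Z_j|]$. Ties have probability zero, so $\psi(S)+\psi(S^c)=1$. The identity above then gives $\psi(S)+\psi(S')=\psi(S\cup S')$ for disjoint non-empty sets whose union is proper. Hence $\sum_{i<n}x_i=\psi(\{1,\dots,n-1\})=1-x_n$.

Next fix $i$, and let $W=|\sum_{j\ne i}Z_j|^2$. The convolution formula gives
$$F=\frac{\mathbb E[W^{d-1}e^{-W/a_i}]}{\Gamma(d)\,a_i^d}>0 .$$
The distribution of $\tau=(W/G_i)^{d-1}/B_i$ does not depend on $v_i$, and $x_i=\Pr[\tau<v_i]$. Integrating over $G_i$,
$$\mathbb E[\tau\,\mathbf 1_{\tau<v_i}]=\frac{1}{B_i\Gamma(d)}\,\mathbb E\Big[W^{d-1}\int_{W/a_i}^\infty e^{-t}dt\Big]=\frac{Fa_i^d}{B_i}=c_i(p_i).$$
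So a report $w$ gives utility $\mathbb E[(v_i-\tau)\mathbf 1_{\tau<w}]$. This is maximized, and non-negative, at $w=v_i$.

Finally, $\mu_i=B_iv_i/(d\,p_i^{d-1})=F^{-(d-1)/d}/d$ is the same for all players, and the whole unit is sold. The first half of the proof of Lemma 2.1 needs only convexity and $c_i'(p_i)>0$. So the outcome is Pareto-optimal. ∎

## 5 Limitations of auctions with soft budgets

### 5.1 Environments with complements

We show that any complementarity can be amplified until an arbitrarily small wealth effect destroys monotonicity.

**Theorem 5.1.** *Let $P$ be a packing polytope that is not a substitutes environment, and let $\eta>0$. There is a market built from $P$, with regular players, that has no desirable auction. One player has elasticity at most $\eta$, and all the others have $c_i(p)=p$.*

**Proof.** *A complementary edge.* Submodularity on an orthant can be checked two coordinates at a time [17]. So there are $j\neq k$ and a positive-measure set of parallel segments in the open orthant, running in direction $k$, such that $\partial_jh$ is larger at the upper end than at the lower end.

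Along a generic such segment, the optimal vertex of $P$ changes finitely often. Each change is along an edge and strictly increases coordinate $k$. At least one change also increases coordinate $j$. Rename $j,k$ as $1,2$, and rescale $P$ so that this change occurs at $\mu=(1,\dots,1)$. The optimal face there is an edge $[z-d,z+d]$ with $d_1,d_2>0$ and $\sum_ld_l=0$. This edge is also the optimal face for every nearby $\mu$ with $\mu\cdot d=0$.

*The market.* Let $\theta=d_2/d_1$, and choose $N$ so that $M=\theta(1+\theta)^{N-1}>2/\eta$. The players are $A$, $B$, $D$ and intermediaries $I_1,\dots,I_N$. Take $N$ copies of $P$, each scaled by a large factor $L$, and two keywords:

- In copy $1$, coordinate $1$ goes to $I_1$, coordinate $2$ to $B$, and the rest to $D$.
- In copy $j\ge2$, coordinate $1$ goes to $I_j$, coordinate $2$ to $D$, and the rest to $I_{j-1}$.
- Keyword I gives one click to $A$ or one click to $I_N$.
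- Keyword II gives one click to $A$ or two clicks to $B$.

Players $A,B,D$ have $g(x)=x$. Let $\kappa_j$ be the quantity of $I_j$ when every copy is at $Lz$ and $A$ holds keyword I. The function $g$ of $I_j$ has slope $2$ below $\kappa_j$ and slope $1/2$ above it. Player $A$ has $c_A'(p)=(1+p^+)^\eta$, and everybody else is quasi-linear. Player $D$ and the intermediaries report $1$. Player $B$ reports $1+\xi$, for small $\xi\ge0$.

*The prices faced by $A$.* Suppose that $I_N$ holds a fraction $\phi$ of keyword I, and that copy $j$ is at $L(z+t_jd)$. Then all intermediaries are at their kinks iff
$$Ld_1t_N=-\phi,\qquad t_j=(1+\theta)t_{j+1}\quad(j<N).$$
For large $L$, the solution has all $|t_j|\le1$, whatever $\phi\in[0,1]$ is. For $\phi=0$ the solution is $t=0$.

Give $B$ the weight $1+\xi$, give $D$ the weight $1$, and give $I_j$ the weight $\lambda_j=1-\theta(1+\theta)^{j-1}\xi$. In every copy the resulting weight vector is orthogonal to $d$. So, for small $\xi$, its optimal face is the edge. Also $\lambda_j\in(1/2,2)$. So the function $g$ of $I_j$ lies below the line of slope $\lambda_j$ through its kink, and touches that line only at the kink.

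Replacing these functions by the lines gives an affine upper bound on the objective of Lemma 2.1. By the choice of $L$, the maximum of this bound is attained with every intermediary at her kink. So, for any effective value $\mu_A$, the maximizers of the objective are exactly the allocations with the following three properties:

- every copy is on its edge;
- every intermediary is at her kink;
- each keyword goes to its highest weighted bidders.

The maximum is a constant plus $(\mu_A-(1-M\xi))^++(\mu_A-2(1+\xi))^+$. By (2), the residual price of $A$ is $1-M\xi$ on $[0,1)$ and $2(1+\xi)$ on $[1,2)$, whatever she reports. By Lemma 2.2, these are her marginal prices in any desirable auction.

*The contradiction.* Since $\eta M>2$, we can choose a small $\xi_0>0$ and a value $v_A$ with
$$2^\eta<2(1+\xi_0)(2-M\xi_0)^\eta<v_A<2\cdot2^\eta .$$
Let $\xi=0$. If $x_A<1$ then $\mu_A>1$, and if $x_A>1$ then $\mu_A<2$. Both cases contradict (1). So $x_A=1$ and $\mu_A\in(1,2)$. Player $A$ holds keyword I and player $B$ holds keyword II.

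Let $\xi=\xi_0$. If $x_A\le1$, then $p_A\le1-M\xi_0$ and $\mu_A>2(1+\xi_0)$, which contradicts (1). So $x_A>1$ and $\mu_A\ge2(1+\xi_0)$. Player $A$ holds keyword I and a positive part of keyword II.

In both cases $\phi=0$, so all copies are at $Lz$. Thus $B$ receives strictly less when she reports more, contradicting truthfulness. ∎

### 5.2 Large elasticities

**Theorem 5.2.** *For every $\eta>1$, there is a market with three single-slot keywords and three regular players, with linear values and elasticity at most $\eta$, that has no desirable auction.*

**Proof.** Let $V=4\cdot2^\eta$, and choose $H$ with $2V<H<2V\cdot2^{\eta^2-1}$. Let $\delta>0$ be small.

- Keyword I gives one click to player 1 or to player 2.
- Keyword II gives $\delta$ clicks to player 2 or to player 3.
- Keyword III gives $\delta^2$ clicks to player 3 or $H\delta^2$ clicks to player 1.

The marginal costs of money are $c_1'=1$, $c_2'(p)=\max\{1,p\}^\eta$ and $c_3'(p)=\max\{1,p/\delta\}^\eta$. Consider a desirable auction at the profiles $(t,V,2V^{1+\eta})$, for $t\in\{1,2\}$. Implicit constants below do not depend on $\delta$.

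Suppose player 3 reports at most $2V^{1+\eta}$. Whatever player 2 reports, her residual price is $t$ on $[\delta,1)$ and is $O(1)$ elsewhere. By Lemma 2.2, $p_2=tx_2+O(\delta)$. At $v_2=V$ this gives $\mu_2\ge4-O(\delta)>t$. So she wins all of keyword I, and
$$\mu_2=Vt^{-\eta}+O(\delta).$$

For all those reports of player 3, her residual price is therefore $Vt^{-\eta}+O(\delta)$ on $[\delta^2,\delta)$ and is $O(1)$ elsewhere. By Lemma 2.2, $p_3=Vt^{-\eta}x_3+O(\delta^2)$. At $v_3=2V^{1+\eta}$ this gives $\mu_3\ge2V-O(\delta)>\mu_2$. So she wins all of keyword II, and
$$\mu_3=2Vt^{\eta^2}+O(\delta).$$

Keyword III is decided by comparing $Ht$ with $\mu_3$. By the choice of $H$, player 1 wins it at $t=1$ and loses it at $t=2$. She receives nothing else at either profile, so her allocation is not monotone. ∎

### 5.3 Interest rates

We now turn to the model of [12]. One divisible unit is sold, values are linear, and
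$$c_i(p)=p+(\gamma-1)(p-B_i)^+ .$$
For $\gamma=1$, VCG is desirable for any number of players. For $\gamma=\infty$, so is the clinching auction. Every intermediate rate fails.

**Theorem 5.3.** *Let $1<\gamma<\infty$. For all sufficiently small $\varepsilon>0$, there is no desirable auction in this model for three players with budgets $(1,1,\varepsilon)$.*

Write $\pi_i=c_i(p_i)$. Myerson's characterization still gives $u_i=v_ix_i-\pi_i=\int_0^{v_i}x_i$.

The *buying rate* of player $i$ is $v_i$ if $\pi_i<B_i$, and $v_i/\gamma$ otherwise. Her *selling rate* is $v_i$ if $\pi_i\le B_i$, and $v_i/\gamma$ otherwise. Pareto-optimality implies that the whole unit is sold. It also implies the *no-trade condition*: if $x_j>0$, then no other player's buying rate exceeds the selling rate of $j$. Define
$$E_w(t)=2+u_1(t,t,w)+u_2(t,t,w)-t .$$

**Fact 5.4.** *If $t/\gamma<w<w'<t$ and $E_{w'}(t)>0$, then $E_w(t)\ge0$.*

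**Proof.** At $(t,t,w')$ we have $\pi_1+\pi_2\le2-E_{w'}(t)<2$. So player 1 or player 2 has buying rate $t>w'$, and $x_3=0$. By monotonicity, $x_3=0$ at $(t,t,w)$ too. There player 3 pays nothing and has buying rate $w>t/\gamma$. No-trade gives $\pi_1,\pi_2\le1$. Hence $2-E_w(t)=\pi_1+\pi_2\le2$. ∎

Suppose that desirable auctions exist for a sequence $\varepsilon\to0$. At each profile, $(x,\pi)$ lies in a fixed compact set. By Tychonoff's theorem, the auctions have a cluster point under pointwise convergence. From now on we work with this limit.

The limit is truthful and individually rational, has $\pi\ge0$, sells the whole unit, and satisfies Fact 5.4. It also satisfies no-trade, with both rates of player 3 replaced by $v_3/\gamma$. For players 1 and 2, this holds because buying rates are lower semicontinuous in $\pi_i$ and selling rates are upper semicontinuous. The buying rate of player 3 is always at least $v_3/\gamma$. She receives nothing by reporting below $v_1/\gamma$, so truthfulness gives $\pi_3\ge x_3v_1/\gamma$. Thus, if $x_3>0$ in the limit, her selling rate is eventually $v_3/\gamma$.

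Fix $\rho\in(1,2)$ and $v_3=w=\gamma\rho$, and omit $v_3$ from the notation. For $i=1,2$, put $y_i(t)=1+u_i(t,t)$, so that $E_w(t)=y_1(t)+y_2(t)-t$. Put $L(a)=\max\{\rho,a/\gamma\}$. By no-trade, $x_2(a,b)=0$ for $b<L(a)$, and symmetrically for player 1. In particular $\pi_i\ge\rho x_i$ for $i=1,2$.

**Fact 5.5.** *If $L(a)<b<a$, then $b\,x_2(a,b)=\min\{1+u_2(a,b),\ b-y_1(b)\}$. The same holds with players 1 and 2 exchanged.*

**Proof.** For $a'\in(b,a]$ we have $\pi_1(a',b)\ge1$. Otherwise $x_1<1$, and player 1 could buy at rate $a'$ from a player whose selling rate is at most $b$. Therefore
$$x_1(a,b)\ge x_1(a',b)\ge(1+u_1(a',b))/a'.$$
Letting $a'\downarrow b$ gives $b\,x_2(a,b)\le b-y_1(b)$.

Also $\pi_2(a,b)\le1$, since otherwise player 2 would sell at rate $b/\gamma<a/\gamma$. This says that $b\,x_2\le1+u_2$.

Suppose this last inequality is strict. Then player 2 has buying rate $b>L(a)$, so $x_3=0$ and $\pi_1(a,b)\le1$. Since $\pi_1$ is non-decreasing in player 1's report, it equals $1$ on $(b,a]$. By truthfulness $x_1$ is constant on this interval, and its value must be $y_1(b)/b$. So $b\,x_2(a,b)=b-y_1(b)$. ∎

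**Fact 5.6.** *For $t\in[\rho,w]$ we have $E_w(t)=\rho(2-\rho)/t$. For $t\in(w,\gamma w)$ we have $E_w(t)\ge(2-\rho)/\gamma-3(t-w)$.*

**Proof.** For $a>\rho$, let $Y_a(b)=1+u_2(a,b)$. This function is non-decreasing and $1$-Lipschitz, with $Y_a(L(a))=1$ and $Y_a(a)=y_2(a)$. By Fact 5.5,
$$bY_a'(b)=\min\{Y_a(b),\ b-y_1(b)\}\quad\text{for almost all }b\in(L(a),a).$$
Thus $|Y_a'-Y_{a'}'|\le|Y_a-Y_{a'}|/b$ where both equations apply. On that interval, $|Y_a-Y_{a'}|/b$ is non-increasing.

For $a\le w$ we have $L(a)=\rho$. So $Y_a=Y_w$ on $[\rho,a]$, and hence $y_2=Y_w$ on $[\rho,w]$. The equation becomes $by_2'=y_2-E_w^+$. Symmetrically, $by_1'=y_1-E_w^+$. Adding them gives $bE_w'=-|E_w|$. Since $E_w(\rho)=2-\rho>0$, the first claim follows.

Now let $t\in(w,\gamma w)$. At $b=t/\gamma$, the functions $Y_w$ and $Y_t$ differ by at most $(t-w)/\gamma$. So at $b=w$ they differ by at most $t-w$. Thus $y_2(t)\ge Y_t(w)\ge y_2(w)-(t-w)$. The same holds for $y_1$. Therefore $E_w(t)\ge E_w(w)-3(t-w)$, which is the second claim. ∎

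**Proof of Theorem 5.3.** Let $t\in(\gamma,2\gamma)$. Fact 5.6, applied with $\rho=w'/\gamma$, shows that $E_{w'}(t)>0$ for all $w'$ slightly below $t$.

Now fix $\rho$ with $\max\{1,2/\gamma\}<\rho<2$, so that $w=\gamma\rho$ lies in $(2,2\gamma)$. Every $t\in(w,2\gamma)$ satisfies $t/\gamma<2<w<t$. So Fact 5.4 gives
$$E_w(t)\ge0\quad\text{for all }t\in(w,2\gamma). \tag{7}$$

For such $t$ we have $L(t)=t/\gamma$. For $b\in(t/\gamma,t)$, Fact 5.5 gives
$$x_1(b,t)+x_2(t,b)\le1-E_w(b)/b .$$
By Fact 5.6 and (7), the right side is at most $1$ throughout. On $[2,w]$ it equals $1-\rho(2-\rho)/b^2$. Integrating these bounds over $b$, we get
$$E_w(t)\le2-\frac t\gamma-\int_2^w\frac{\rho(2-\rho)}{b^2}\,db .$$
The integral is a positive constant. So $E_w(t)<0$ for $t$ close to $2\gamma$, which contradicts (7). ∎
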